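# Competitive Adaptation for Subset Selection with a Dynamic Budget and Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subset selection under a knapsack constraint whose budget changes over time, when every element added to the current solution has to be paid for. The costs of the $n$ elements are fixed. Each round reveals a budget, a monotone submodular objective and an attainable target value, from a sequence fixed in advance. For every fixed $\varepsilon>0$, we give a polynomial-time randomized online algorithm that never exceeds the budget and attains, in expectation, $1-1/e-\varepsilon$ times the target in every round. Its expected spending is within a factor $O(\log n)$ of that of any sequence of solutions meeting all budgets and targets, even one chosen with hindsight. The constant $1-1/e$ is optimal unless $\mathrm{NP}=\mathrm{RP}$, and the logarithm is unavoidable. The ratio becomes $1-e^{-\alpha}-\varepsilon$ for a fixed submodularity ratio $\alpha$, and $1-\varepsilon$ for additive objectives. If added elements are counted instead of being charged their cost, we obtain ratio $(e-1)/(2e-1)-\varepsilon\approx0.387$ with factor $O(\log n)$. We also show that an algorithm holding only Pareto optimal solutions has an unbounded factor at every ratio above $1/2$.

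## 1 Introduction

When the resources available for a task change, the solution in use has to change with them, and this is rarely free. Consider a service that keeps data sets in a memory whose size is reassigned from hour to hour. A large data set takes up much of the memory, and it is also expensive to load again after it has been removed. The operator wants a valuable selection at all times, and wants to load little more than the changes make necessary.

The static problem is well understood. For a monotone submodular objective and linear costs, Sviridenko [18] obtained ratio $1-1/e$, and Feige [8] showed that any better constant is NP-hard. Qian et al. [15] analyzed the Pareto optimization algorithm POMC for general monotone costs. They proved the ratio $\phi=(\alpha/2)(1-e^{-\alpha})$, where $\alpha$ is the submodularity ratio.

Roostapour, Neumann, Neumann and Friedrich [16] introduced the version with a changing budget. They noted that recomputation may produce entirely different solutions, and asked for algorithms that adapt. They showed that greedy repair can lose all of its quality, whereas POMC keeps a $\phi$-approximation for every budget. Bian et al. [5] and Liu and Qian [14] gave faster variants. These results bound the time needed to react to a change. They do not bound how much of the solution is replaced.

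Some budget changes force every algorithm to replace its whole solution. It is therefore natural to compare with the least adaptation possible on the same input, as in the competitive recourse framework of Bhattacharya et al. [4]. Buchbinder, Naor and Wajc [6] obtained ratio $1-1/e-\varepsilon$ with a logarithmic factor for changing submodular objectives under cardinality and partition constraints. For a knapsack constraint, the only result of this kind that we know is due to Feldman, Kehne, Levin and Sarkar [9]. It has ratio $1/16-\varepsilon$ and factor $O(\varepsilon^{-1}\log(n/\varepsilon))$.

In this paper, we show that the optimal static ratio is compatible with an optimal competitive factor when adding an element is charged at its cost. Measuring change by size in this way is standard in scheduling with migration [17]. We assume fixed linear costs. The budget, the monotone objective and a given target value may change in every round, according to a sequence fixed in advance. For fixed $\alpha$ and $\varepsilon$, our algorithm runs in polynomial time and is always feasible. It attains $1-e^{-\alpha}-\varepsilon$ times each target in expectation and is $O(\log n)$-competitive (Theorem 8). If no targets are supplied, it still attains $(1-1/e)^2-\varepsilon\approx0.40$ times the optimum for submodular objectives, and $1-\varepsilon$ times the optimum for additive ones (Corollary 12).

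We also consider the measure that counts added elements. Under the same assumptions, we obtain ratio $(e-1)/(2e-1)-\varepsilon$ for submodular objectives, with factor $O(\log n)$ (Theorem 13). This is about six times the ratio in [9], although our dependence on $\varepsilon$ is worse. We do not determine the optimal ratio for this measure.

The main difficulty is caused by expensive elements. Static algorithms guess them [13, 18], but an online algorithm that revises a guess may have to rebuild everything that depends on it. Our solution has three parts.

- We guess an element only if it makes up a constant fraction of the remaining cost of the comparison solution. The guess can then be kept until the comparison sequence has itself moved enough to pay for the rebuilding.
- This may lead to $n$ nested guesses. We permanently omit the guessed element at one random depth, which frees enough budget to stop at constant depth.
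- We combine the guesses in a tree so that the logarithmic losses of its levels add up instead of multiplying.

The separation step follows the approximate-or-separate idea of [6], and the rounding analysis follows [7]. The update rules are adapted from expert tracking [11] and from unfair metrical task systems [2, 3]. We prove the versions that we need.

Section 2 defines the problem. Section 3 introduces the main algorithm, proves lower bounds, analyzes the algorithm, and then treats the counting measure. Section 4 concludes.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ elements with costs $c_v>0$. Write $c(X)=\sum_{v\in X}c_v$, and similarly for other vectors. Let $c_{\min}$ be the smallest cost, and let $f(v\mid X)=f(X\cup\{v\})-f(X)$. All objectives are monotone and satisfy $f(\emptyset)=0$. As in [16], $f$ is *$\alpha$-submodular* if

$$f(v\mid X)\ge\alpha f(v\mid Y)\qquad\text{for all }X\subseteq Y\subseteq V\text{ and }v\in V .$$

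The value $\alpha\in(0,1]$ is known to the algorithm, and $\alpha=1$ means submodularity.

**Definition 1 (The Dynamic Problem).** Round $t=1,2,\dots$ reveals a value oracle for an $\alpha$-submodular function $f_t$, a budget $B_t$ and a target $\tau_t>0$. It is promised that some set $O_t$ satisfies $c(O_t)\le B_t$ and $f_t(O_t)\ge\tau_t$. Any sequence $O=(O_t)$ of such sets is a *reference sequence*. The algorithm chooses $X_t$ before seeing the next round. It has *ratio* $\rho$ if, in every round, $c(X_t)\le B_t$ always holds and $\mathbb E f_t(X_t)\ge\rho\tau_t$.

The input is finite and does not depend on the random choices of the algorithm. For linear costs, the setting of [16] is the case where $f_t=f$ and $\tau_t$ is the optimal value for budget $B_t$.

**Definition 2 (Adaptation Cost).** With $X_0=O_0=\emptyset$, let

$$\operatorname{buy}(X)=\sum_t c(X_t\setminus X_{t-1}),\qquad \operatorname{count}(X)=\sum_t|X_t\setminus X_{t-1}| .$$

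An algorithm is *$C$-competitive* if $\mathbb E\operatorname{buy}(X)\le C\operatorname{buy}(O)$ for every input and every reference sequence $O$.

Oracle calls, arithmetic operations and random draws take unit time.

## 3 Theoretical Analysis

Fix $\varepsilon\in(0,1)$. Put $\rho=1-e^{-\alpha}$. If the objectives are known to be additive, put $\alpha=\rho=1$ instead. We use the constants

$$\frac1\gamma=\Big\lceil\frac{12}{\alpha\varepsilon}\Big\rceil,\qquad \delta=\frac{\gamma^3}{8},\qquad K=\frac2\delta,\qquad h=\frac1\gamma+\Big\lceil (K+1)\ln\frac K\delta\Big\rceil .$$

Outside Section 3.2, we divide $f_t$ by $\tau_t$, so that every target is $1$.

### 3.1 Algorithms

We begin with two tools. For $x\in[0,1]^V$, let $S(x)$ contain each $v$ independently with probability $x_v$. The first tool gives a linear upper bound on the objective whose value at $x$ is approximately attained by $S(x)$.

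**Lemma 3.** For $H\subseteq V$, $x\in[0,1]^V$ and $\eta\in(0,1)$, a procedure $\mathrm{Test}(H,x)$ returns $a\in[0,1]$ and $w\in[0,1/\alpha]^V$ in time $\mathrm{poly}(n,1/\gamma,\log(1/\eta))$ such that:

1. always, $a+w(Q)\ge\min\{1,f(H\cup Q)\}$ for all $Q\subseteq V$;
2. with probability at least $1-\eta$, $\ \mathbb E f(H\cup S(x))\ge\rho\,(a+w\cdot x-\gamma)$.

*Proof.* In the additive case, take $a=\min\{1,f(H)\}$ and $w_v=\min\{1,f(v\mid H)\}$.

Otherwise let $g(Z)=\min\{1,f(H\cup Z)\}$. Since $g(v\mid Z)=\min\{f(v\mid H\cup Z),1-g(Z)\}$, the function $g$ is monotone and $\alpha$-submodular. Hence, for every $Z$, the pair $a=g(Z)$, $w_v=g(v\mid Z)/\alpha$ satisfies the first property. So does every average of such pairs.

Let $Z_s$ contain each $v$ independently with probability $1-e^{-sx_v}$, and let $G(s)=\mathbb Eg(Z_s)$. Then $G'(s)=\sum_vx_v\mathbb E g(v\mid Z_s)$. Draw $s\in[0,1]$ with density $\alpha e^{\alpha(s-1)}/\rho$ and use $Z=Z_s$. We obtain

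$$\rho\,\mathbb E[a+w\cdot x]=\int_0^1e^{\alpha(s-1)}\big(\alpha G(s)+G'(s)\big)\,ds\le G(1)\le\mathbb Ef(H\cup S(x)).$$

As $0\le a+w\cdot x\le1+n/\alpha$, Hoeffding's inequality gives the second property for an average of polynomially many independent pairs. ∎

Our algorithms make a bounded number of tests in each round. We choose $\eta$ so that, with probability at least $1-\gamma$, all tests of a given round satisfy the second property.

The second tool bounds the loss from rejecting sampled elements.

**Lemma 4.** Let $A$ be obtained from $S=S(x)$ by rejecting elements, possibly using auxiliary randomness independent of $S$. Suppose that, given $v\in S$, the rejection of $v$ has probability at most $q$ and is an increasing event in $S$ for each auxiliary outcome. Then, for every $H$,

$$\mathbb Ef(H\cup A)\ge(1-q/\alpha)\,\mathbb Ef(H\cup S).$$

*Proof.* Order $V$, let $S_{<v}$ be the part of $S$ before $v$, and let $m_v=\min_{Z\subseteq S_{<v}}f(v\mid H\cup Z)$. Add the rejected elements back to $H\cup A$ in this order. Element $v$ gains at most $m_v/\alpha$.

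The variable $m_v$ is decreasing in $S$. By Harris' inequality [10], an increasing and a decreasing function of independent variables have nonpositive covariance. We apply this conditionally on $v\in S$ and on the auxiliary outcome. The expected total gain is thus at most $(q/\alpha)\,\mathbb E\sum_{v\in S}m_v$. Finally, $\sum_{v\in S}m_v\le f(H\cup S)$. ∎

**The tree of guesses.** Each node $\sigma$ carries a sequence $H_\sigma$ of distinct elements, which we also use as a set. It represents the guess that the reference solution contains $H_\sigma$. An inner node also has a *cap* $D_\sigma$, a guessed upper bound on the cost of the other reference elements. The root has the empty sequence and cap $\infty$. An inner node $\sigma$ has two kinds of children.

- For each $R\in\{ic_v:v\in V,\ i=0,\dots,n\}$ with $R\le D_\sigma$, it has an *ordinary leaf* $u$. This leaf has sequence $H_\sigma$, *capacity* $R$ and *weight* $W_u=\max\{R,c_{\min}\}$.
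- For each $v\notin H_\sigma$ with $c_v\le D_\sigma$, it has an *element child* $u$. Its sequence is $H_\sigma$ followed by $v$, and
$$D_u=\min\{D_\sigma-c_v,\ Kc_v\},\qquad W_u=c_v+D_u/\delta .$$
If $|H_u|<h$, then $u$ is an inner node. Otherwise it is a *deep leaf* with capacity $R=D_u/\delta$.

The tree has $n^{O(h)}$ nodes, which are processed bottom-up in every round. Each node reports a *charge* $\ell_\sigma\in[0,\infty]$. It is *active* if its charge is finite, and it then offers a set $Z_\sigma$. The solution $X_t$ is the set offered by the root.

A leaf with sequence $H$ and capacity $R>0$ uses only the elements of $U=\{v\notin H:c_v\le2\delta R\}$. It divides its capacity according to a distribution $\pi$ on $U\cup\{0\}$, where $0$ stands for unused capacity. Initially $\pi$ is uniform. At the start, the leaf also draws independent uniform numbers $\omega_v\in[0,1]$ and $\zeta\in[1-\gamma,1]$, which never change. Let

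$$\theta=\alpha\gamma^2/n,\qquad\beta=\theta\gamma,\qquad L=\ln((n+1)/\beta).$$

**Algorithm 1: one round at a leaf**

1. Report $\infty$ and stop if the leaf is ordinary and $c(H)+R>B_t$, or if it is deep and $c(H)>B_t$.
2. If $R=0$, report $0$ and offer $\emptyset$ when $f_t(H)\ge1$, report $\infty$ otherwise, and stop.
3. Set $x_v=\min\{1,(\pi_v+\gamma/n)(1-3\gamma)R/c_v\}$ on $U$, and $x_v=0$ elsewhere. Let $(a,w)=\mathrm{Test}(H,x)$. If $a+w\cdot x\ge1-8\gamma$, go to step 6.
4. If $\lfloor L/\beta\rfloor$ updates have been made in this round, report $\infty$ and stop.
5. Let $g_v=(1-3\gamma)Rw_v/c_v$ for $v\in U$ with $x_v<1$, and let all other entries of $g$ be zero. Make the following update and return to step 3:
$$\pi_i\leftarrow(1-\beta)\,\pi_i\frac{1+\theta g_i}{1+\theta\,g\cdot\pi}+\frac{\beta}{|U|+1}.$$
6. Report $8\theta R/\gamma$ times the number of updates in this round. Let $S=\{v:\omega_v<x_v\}$. Offer $S$ if $c(S)\le\zeta R$, and $\emptyset$ otherwise.

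An inner node with $m$ children keeps a score $z_u\ge0$ for each child, initially zero. Let $\chi$ be the piecewise linear function with $\chi(j)=(2^j-1)/m$ at the integers $j\ge0$, and put $p_u=\chi(z_u/(hW_u))$. A single index $J$, shared by all nodes, is drawn uniformly from $\{1,\dots,1/\gamma\}$ at the start.

**Algorithm 2: one round at an inner node $\sigma$**

1. If no child is active, report $\infty$ and stop.
2. Find $\lambda\ge0$ such that the scores $z'_u=\max\{0,z_u+\lambda-\ell_u\}$ give $\sum_up'_u=1$.
3. If child $u$ was selected last, keep it with probability $\min\{1,p'_u/p_u\}$. If no child is kept, select a child $u$ with probability proportional to $(p'_u-p_u)^+$.
4. Offer the set $Z_u$ of the selected child. If $u$ is an element child and $|H_u|\ne J$, add the last element of $H_u$ to the offer.
5. Report $\ell_\sigma=\sum_up'_u\ell_u+\sum_uW_u(p'_u-p_u)^+$, with $0\cdot\infty=0$. Store the new scores.

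The sum in step 2 is continuous and unbounded in $\lambda$, and it is at most $1$ at $\lambda=0$. It has $O(m\log(m+1))$ linear pieces before reaching $1$, so $\lambda$ can be computed exactly. Step 3 gives the selected child the distribution $p'$, and it switches to $u$ with probability $(p'_u-p_u)^+$. Inactive children have $p'_u=0$.

### 3.2 Limits of Adaptation

We first show that cheap adaptation can require dominated solutions, which Pareto optimization discards.

**Theorem 5.** Suppose that an algorithm has ratio $\rho_0>1/2$ and only holds sets that are Pareto optimal for value and cost. Then its competitive factor is unbounded, even for two elements and a fixed additive objective.

*Proof.* Let $f(X)=|X|$, $c_a=1$ and $c_b=1/N$ with $N\ge2$. For $2N$ rounds, alternate between budget $1$ with target $1$ and budget $1+1/N$ with target $2$. The set $\{a\}$ is dominated by $\{b\}$, so the algorithm never holds $a$ in an odd round. It must hold $a$ with probability at least $2\rho_0-1$ in each even round. Its expected spending is therefore at least $(2\rho_0-1)N$. The reference sequence that alternates between $\{a\}$ and $\{a,b\}$ pays $2$. ∎

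The next bound uses a standard nested-sets argument; see also [6].

**Theorem 6.** When objectives may change, every algorithm with constant ratio $\rho_0>0$ has competitive factor $\Omega(\log n)$. This holds for unit costs and additive objectives.

*Proof.* Let $q=\lceil2/\rho_0\rceil$ and $N=\lfloor\log_qn\rfloor$. Start with a set $A_0$ of size $q^N$, and let $A_t$ be a uniformly random subset of $A_{t-1}$ of size $q^{N-t}$. Take $f_t(X)=|X\cap A_t|$ and $B_t=\tau_t=1$. The set $X_{t-1}$ meets $A_t$ with probability at most $\rho_0/2$, while $X_t$ meets it with probability at least $\rho_0$. The expected spending is thus at least $\rho_0N/2$. Holding $A_N$ throughout costs $1$. ∎

The assumption that costs are fixed cannot be dropped.

**Theorem 7.** Suppose that element costs may change between rounds, with purchases charged at current costs. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has both a constant ratio $\rho_0>0$ and a polynomial competitive factor.

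*Proof.* Take a graph on $V$ with at least one edge and with independence number $k$; we can try all values of $k$. Use $f(X)=|X|$, target $k$ and budget $2n-1$. In the round for an edge, its endpoints cost $n$ and all other elements cost $1$. A set is then feasible exactly if it does not contain both endpoints.

Pass through the edges repeatedly. A maximum independent set is a constant reference sequence, so the expected number of insertions and deletions is at most a polynomial $P(n)$. Among $\lceil2nP(n)/\rho_0\rceil$ passes, a random one contains a change with probability at most $\rho_0/(2n)$. If it contains none, the set held is independent. This yields an independent set of expected size at least $\rho_0k-\rho_0/2\ge\rho_0k/2$. Approximating the independence number within any constant is NP-hard [1]. ∎

### 3.3 Competitive Adaptation

We now prove the main result.

**Theorem 8.** Consider the Dynamic Problem with fixed linear costs, given targets and monotone $\alpha$-submodular objectives. The tree algorithm has ratio $(1-\varepsilon)(1-e^{-\alpha})$, and ratio $1-\varepsilon$ in the additive case. For every reference sequence $O$,

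$$\mathbb E\operatorname{buy}(X)\le\mathrm{poly}\!\left(\tfrac1{\alpha\varepsilon}\right)\cdot\log n\cdot\operatorname{buy}(O).$$

Each round takes time $n^{\mathrm{poly}(1/(\alpha\varepsilon))}$.

Neither the competitive factor nor the time per round depends on the number of rounds or on the range of the costs and budgets. The order $\log n$ is optimal by Theorem 6. For $\alpha=1$, the constant $1-1/e$ is optimal already in a single round unless $\mathrm{NP}=\mathrm{RP}$, because Feige's hardness result holds when a complete cover is promised [8].

We first analyze a leaf. A set $Q$ *fits* a leaf in round $t$ if $Q\subseteq U$, $c(Q)\le(1+\gamma)R$ and $f_t(H\cup Q)\ge1$. For $R=0$ we take $U=\emptyset$.

**Lemma 9.** Let $I$ be an interval of rounds in which a leaf passes step 1 and $Q_t$ fits it. Let $M(I)=\sum_{t,t+1\in I}c(Q_t\triangle Q_{t+1})$. Whatever its earlier history, the leaf is active throughout $I$, and its charges in $I$ sum to at most $(8L/\gamma^2)(R+M(I))$.

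*Proof.* The case $R=0$ is immediate. Otherwise let $\pi^*_v=c_v/((1+\gamma)R)$ for $v\in Q_t$, and place the remaining probability on $0$. Define

$$\Phi=\sum_i\pi_i^*\ln(1/\pi_i).$$

Every $\pi_i$ is at least $\beta/(n+1)$, so $0\le\Phi\le L$.

Suppose that the inequality in step 3 fails, and put $b=a+\sum_{v:x_v=1}w_v$. Then $b+g\cdot\pi\le a+w\cdot x<1-8\gamma$. By Lemma 3, the elements of $Q_t$ with $x_v<1$ have total $w$-weight at least $1-b$. Therefore

$$g\cdot\pi^*\ge\frac{1-3\gamma}{1+\gamma}(1-b)\ge1-b-4\gamma>g\cdot\pi+4\gamma .$$

If $v\in U$ and $x_v<1$, then $(1-3\gamma)R/c_v<n/\gamma$. Hence $\theta g_i\le\gamma$ for all $i$, and $\ln(1+\theta g_i)\ge(1-\gamma)\theta g_i$. An update thus lowers $\Phi$ by at least

$$\theta\big((1-\gamma)\,g\cdot\pi^*-g\cdot\pi\big)-2\beta\ \ge\ 3\theta\gamma-2\beta=\beta ,$$

where we used $g\cdot\pi+4\gamma<1$. After $\lfloor L/\beta\rfloor$ updates in one round, another update would make $\Phi$ negative. So the leaf never stops in step 4.

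Replacing $Q_t$ by $Q_{t+1}$ raises $\Phi$ by at most $Lc(Q_t\triangle Q_{t+1})/R$. There are therefore at most $(L/\beta)(1+M(I)/R)$ updates in $I$, and each is charged $8\theta R/\gamma$. ∎

An inner node multiplies the charges of a good child only by $1+2/h$. Its logarithmic loss appears in an additive term. Let $\Lambda=\lceil\log_2(n^2+n+2)\rceil$, and write $\ell_u(I)$ for the total charge of $u$ during $I$.

**Lemma 10.** Let an interval $I$ be partitioned into intervals $I_1,\dots,I_s$, and let the child $u_i$ of $\sigma$ be active throughout $I_i$. Then

$$\ell_\sigma(I)\le\Big(1+\frac2h\Big)\sum_{i=1}^s\big(\ell_{u_i}(I_i)+h\Lambda W_{u_i}\big)+h\Lambda\max_uW_u ,$$

where the maximum is over the children of $\sigma$. The last term can be omitted if $I$ starts in round 1.

*Proof.* We have $m\le n^2+n+1$, so $\chi(\Lambda)\ge1$. Thus $z_u\le h\Lambda W_u$ at all times. Let

$$\Psi=\sum_u\int_0^{z_u}\chi\big(y/(hW_u)\big)\,dy .$$

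Initially $\Psi=0$, and always $0\le\Psi\le\sum_up_uz_u\le h\Lambda\max_uW_u$.

Consider one round. The slope of $\chi$ to the left of $y$ is at most $\chi(y)+1/m$, and $z'_u-z_u\le\lambda$. Hence

$$\sum_uW_u(p'_u-p_u)^+\le\frac\lambda h\sum_u\Big(p'_u+\frac1m\Big)=\frac{2\lambda}h .$$

Whenever $p'_u>0$, we have $z'_u-z_u=\lambda-\ell_u$. Convexity of $\Psi$ gives

$$\Psi'-\Psi\le\sum_up'_u(z'_u-z_u)=\lambda-\sum_up'_u\ell_u .$$

Consequently $\ell_\sigma\le(1+2/h)\lambda+\Psi-\Psi'$. In each round of $I_i$ we also have $\lambda\le\ell_{u_i}+z'_{u_i}-z_{u_i}$. Summing these inequalities proves the claim. ∎

Next we show that every reference sequence can be followed cheaply in the tree. Fix $O$, and let

$$M=\sum_tc(O_t\triangle O_{t-1})\le2\operatorname{buy}(O),\qquad M(I)=\sum_{t,t+1\in I}c(O_t\triangle O_{t+1}).$$

**Lemma 11.** Assign the interval of all rounds to the root. Every interval assigned to an inner node can be partitioned recursively into intervals assigned to its children, so that:

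1. in every round assigned to a leaf $u$, the leaf passes step 1 and $O_t\setminus H_u$ fits it;
2. the sum of $W_u$ over all assignments of intervals to non-root nodes $u$ is $O(h^2\delta^{-3}M)$.

*Proof.* We maintain the invariant that, in every round assigned to an inner node $\sigma$, we have $H_\sigma\subseteq O_t$ and $c(Q_t)\le D_\sigma$, where $Q_t=O_t\setminus H_\sigma$. This holds at the root.

Partition an interval $I$ of $\sigma$ from left to right. A part starting in round $s$ has *size* $r=\max\{c(Q_s),c_{\min}\}$. It extends to the last $t\in I$ with $M([s,t])<\delta r$. There are three cases.

*Case 1: $Q_s=\emptyset$.* Then $Q_t$ stays empty during the part. We assign the part to the ordinary leaf of capacity $0$.

*Case 2: some $v\in Q_s$ has $c_v\ge\delta r$.* We assign the part to the element child $u$ for $v$. The element $v$ cannot leave during the part. Moreover, $c(Q_t\setminus\{v\})$ is at most $D_\sigma-c_v$ and at most $(1+\delta)r\le Kc_v$. So the invariant holds for $u$. If $u$ is a deep leaf, then $c(H_u)\le B_t$ and $c(Q_t\setminus\{v\})\le D_u=\delta R$, which gives the first property.

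*Case 3: $Q_s\neq\emptyset$ and all its elements cost less than $\delta r$.* Throughout the part, all elements of $Q_t$ cost less than $\delta r$, and $(1-\delta)r<c(Q_t)<(1+\delta)r$. Let $v$ be the costliest element of $Q_s$, and let $R$ be the largest multiple of $c_v$ not exceeding $(1-\delta)r$. Then

$$(1-2\delta)r<R\le c(Q_t)\le D_\sigma,\qquad R\le nc_v .$$

So the ordinary leaf of capacity $R$ exists, and we assign the part to it. We have $c(H_\sigma)+R\le c(O_t)\le B_t$. Also $\delta r\le2\delta R$ and $(1+\delta)r\le(1+\gamma)R$, so $Q_t$ fits the leaf.

In all cases $W_u\le(1+K/\delta)r$, so it remains to add up the sizes. For each part of $I$ except the last, the reference moves by at least $\delta r$ between its first round and the first round of the next part. These sizes sum to at most $M(I)/\delta$. The last part has size at most $r(I)+M(I)$. Here $r(I)$ is the size of $I$ as a part of its parent's interval, and $r(I)=c(O_1)\le M$ at the root.

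Intervals at the same depth are disjoint. The total size therefore grows by at most $(1+1/\delta)M$ from one depth to the next. Over all $h$ depths it is $O(h^2M/\delta)$, which proves the second property. ∎

*Proof of Theorem 8.* By Lemmas 9 and 11, the root is active in every round. The selections therefore lead to an active leaf, with sequence $H=(v_1,v_2,\dots)$, capacity $R$ and offer $Z$. The solution is $H\cup Z$, with $v_J$ removed if $|H|\ge J$.

*Feasibility.* We have $c(Z)\le R$, so step 1 ensures feasibility at an ordinary leaf. For an element child $u$ of $\sigma$,

$$D_u\le\frac K{K+1}(D_\sigma-c_v)+\frac1{K+1}Kc_v=\frac K{K+1}D_\sigma .$$

The cap at depth $J$ is at most $Kc_{v_J}$. At a deep leaf, the choice of $h$ gives

$$R\le\frac K\delta\Big(\frac K{K+1}\Big)^{h-J}c_{v_J}\le c_{v_J}.$$

Thus $c(X_t)\le c(H)\le B_t$.

*Value.* Condition on all samples used by the tests. This fixes all vectors $x$ and $p$ and all charges. The selections, the numbers $\omega_v$ and $\zeta$, and the index $J$ remain independent. With probability at least $1-\gamma$, the samples are such that every active leaf in round $t$ satisfies $\mathbb Ef_t(H\cup S)\ge\rho(1-9\gamma)$, where $S=\emptyset$ if $R=0$.

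At a leaf with $R>0$ we have $c\cdot x\le(1+\gamma)(1-3\gamma)R\le(1-2\gamma)R$. Given $v\in S$, rejection requires $c(S\setminus\{v\})$ to exceed its mean by $(\gamma-2\delta)R\ge\gamma R/2$. Its variance is at most $2\delta R^2$. By Chebyshev's inequality, the rejection probability is at most $8\delta/\gamma^2=\gamma$. By Lemma 4, passing from $S$ to $Z$ retains a fraction $1-\gamma/\alpha$ of the expected value.

For $Y=H\cup Z$ we have

$$\sum_jf_t(v_j\mid Y\setminus\{v_j\})\le\frac1\alpha\sum_jf_t(v_j\mid\{v_1,\dots,v_{j-1}\})\le\frac{f_t(Y)}\alpha .$$

Omitting $v_J$ therefore also retains a fraction $1-\gamma/\alpha$ in expectation. Altogether,

$$\mathbb Ef_t(X_t)\ge\rho(1-\gamma)(1-9\gamma)(1-\gamma/\alpha)^2\ge(1-\varepsilon)\rho .$$

*Adaptation cost.* Keep the conditioning, and also fix $J$. We claim that if a node is active in rounds $t-1$ and $t$, its charge in round $t$ bounds the expected cost of the new elements in its offer.

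At a leaf with $R>0$, every update has $g\cdot\pi<1$. It raises the entries of $\pi$ by at most $\theta+\beta$ in total, so it moves $\pi$ by at most $4\theta$ in $\ell_1$-distance. For the samples $S,S'$ of the two rounds,

$$\mathbb E\,c(S\triangle S')=\sum_vc_v|x_v-x'_v|\le R\,\|\pi-\pi'\|_1 .$$

The new elements of the offer cost at most $c(S'\setminus S)$, unless $\zeta R$ lies between $c(S')$ and $c(S)$. Given the samples, that event has probability at most $c(S\triangle S')/(\gamma R)$, and it costs at most $R$. The expected cost is thus at most $(2R/\gamma)\|\pi-\pi'\|_1$, which is at most the charge.

For inner nodes, induction shows that a node with cap $D$ offers a set of cost at most $D/\delta$. Hence switching to a child $u$ costs at most $W_u$. Keeping $u$ costs at most $\ell_u$ in expectation, since the selection is independent of the offers of $u$. This proves the claim. In round 1 the root switches, so its charge covers that round too.

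It remains to bound the total charge of the root. Apply Lemma 10 recursively to the intervals of Lemma 11, and apply Lemma 9 at the leaves. The last term of Lemma 10 is absent at the root. At any other inner node $\sigma$, every child satisfies $W_u\le\max\{c_{\min},D_\sigma/\delta\}\le W_\sigma$. Since $(1+2/h)^h\le e^2$, the total charge is at most

$$e^2\Bigg(2h\Lambda\sum_{(u,I)}W_u+\frac{8L}{\gamma^2}\sum_{(u,I):\ u\text{ a leaf}}\big(R_u+M(I)\big)\Bigg),$$

where the sums run over the assignments to non-root nodes. The leaf intervals are disjoint, and $R_u\le W_u$. By Lemma 11, the expression is $\mathrm{poly}(1/\gamma)\cdot\log n\cdot M$. This bound holds for every outcome of the tests.

Finally, there are $n^{O(h)}$ nodes, and each leaf makes at most $L/\beta+1$ tests per round. This gives the running time. ∎

Targets can also be computed by a static algorithm.

**Corollary 12.** Suppose that costs are fixed and linear, no targets are given, and every round has a positive optimal value. For fixed $\varepsilon$, a polynomial-time online algorithm is always feasible and $O(\log n)$-competitive against every sequence of optimal solutions. In each round, its expected value is at least $(1-1/e)^2-\varepsilon$ times the optimum for monotone submodular objectives, and $1-\varepsilon$ times the optimum for additive objectives.

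*Proof.* Let $\tau_t$ be the value found by Sviridenko's algorithm [18], or by the knapsack approximation scheme [12] with error $\varepsilon/2$. Every sequence of optimal solutions is then a reference sequence. Apply Theorem 8 with $\varepsilon/2$. ∎

### 3.4 Counting Changed Elements

If changes are counted, the removal of one expensive element no longer pays for replacing many cheap ones. We therefore maintain the two kinds of elements separately and choose between them at random.

**Theorem 13.** Under the assumptions of Theorem 8, there is an algorithm with ratio $(1-\varepsilon)\alpha\rho/(\alpha+\rho)$ and time $n^{\mathrm{poly}(1/(\alpha\varepsilon))}$ per round such that, for every reference sequence $O$,

$$\mathbb E\operatorname{count}(X)\le\mathrm{poly}\!\left(\tfrac1{\alpha\varepsilon}\right)\cdot\log n\cdot\operatorname{count}(O).$$

Each round may also forbid an arbitrary set of elements to both the algorithm and the reference.

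The constant $\alpha\rho/(\alpha+\rho)$ exceeds $\phi$ for every $\alpha$. It equals $(e-1)/(2e-1)$ for submodular objectives and $1/2$ for additive ones.

*Proof.* We maintain a fractional solution by multiplicative updates in the style of [4], and then round it.

*The fractional solution.* The vector $y\ge0$ is initially zero. It has a coordinate $y_v$ for every element and a coordinate $y_H$ for every set $H$ of at most $1/\delta$ elements. Let $N$ be the number of coordinates, let $\xi=\alpha\gamma/N$, and let $\bar y_i=\min\{1,y_i\}$.

Order $V$ by nondecreasing cost. Let $H_t$ consist of the last $1/\delta$ elements of $O_t$, or of all its elements if there are fewer, and let $Q_t=O_t\setminus H_t$. Every $v\in Q_t$ has $c_v\le\delta B_t$. Let $y^*$ be $1$ at $H_t$ and at the elements of $Q_t$, and $0$ elsewhere. Changing one element of $O_t$ changes at most one element of $Q_t$. Thus coordinates of $y^*$ switch to $1$ at most $4\operatorname{count}(O)$ times in total.

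In round $t$, repeat the following steps.

1. Set to zero all $y_v$ with $c_v>\delta B_t$, all $y_H$ with $c(H)>B_t$, and all coordinates involving forbidden elements.
2. Write each of the constraints $\sum_vc_vy_v\le B_t$ and $\sum_Hy_H\le1$ as $d\cdot y\le1$. While one of them has $d\cdot y>1+\gamma$, replace every $y_i$ by $y_i/(1+\gamma d_i)$.
3. Let $(a,w)=\mathrm{Test}(\emptyset,(\bar y_v)_{v\in V})$. Put $g_v=w_v$ and $g_H=\min\{1,f_t(H)\}/\alpha$. Stop if $a+g\cdot\bar y\ge1-4\gamma$.
4. Let $g'_i=g_i$ if $y_i<1$, and $g'_i=0$ otherwise. Increase every $y_i$ by $\alpha\gamma g'_i(y_i+\xi)$.

All coordinates stay at most $2$. Consider the nonnegative potential

$$\Phi=\sum_iy_i+\sum_{i:\,y^*_i=1}\ln\frac3{y_i+\xi}.$$

Step 1 does not raise $\Phi$, since $y^*$ vanishes on the affected coordinates.

In step 2 we have $d_i\le1$ on the support of $y$, so the new vector $y'$ satisfies $d\cdot y'\ge1$. The first sum falls by $\gamma\,d\cdot y'\ge\gamma$. The second rises by at most $\gamma\,d\cdot y^*\le\gamma$. Thus $\Phi$ does not rise, and the step ends after at most $2N/\gamma$ replacements.

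For step 4, note that $1\le f_t(O_t)\le f_t(Q_t)+f_t(H_t)/\alpha$. Lemma 3 then gives $a+g\cdot y^*\ge1$. With $b=a+\sum_{i:y_i\ge1}g_i$, the failure to stop in step 3 implies

$$g'\cdot y+4\gamma<1-b\le\min\{1,\ g'\cdot y^*\}.$$

The step adds total mass at most $\alpha\gamma(g'\cdot y+\gamma)\le\alpha\gamma$. It lowers the second sum by at least $\alpha\gamma(1-\gamma)\,g'\cdot y^*\ge\alpha\gamma(g'\cdot y+3\gamma)$. So $\Phi$ falls by at least $2\alpha\gamma^2$.

As $\Phi\le2N+(n+1)\ln(3/\xi)$, each round takes the stated time. Each switch of a coordinate of $y^*$ to $1$ raises $\Phi$ by at most $\ln(3/\xi)$. The total mass ever added is therefore at most

$$(2/\gamma)\ln(3/\xi)\operatorname{count}(O),$$

and the total $\ell_1$-movement of $y$ is at most twice this. We now condition on the test samples. At the start, the algorithm chooses the first of the following two roundings with probability $\rho/(\alpha+\rho)$, and the second otherwise.

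*Rounding the sets.* Hold $H$ with probability $y_H/(1+\gamma)$, and hold $\emptyset$ with the remaining probability. Couple consecutive rounds as in Algorithm 2. The solution is feasible. The expected number of added elements is at most $1/\delta$ times the movement of $y$. The expected value is at least $\alpha\sum_Hg_H\bar y_H/(1+\gamma)$.

*Rounding the elements.* Let $x_v=(1-3\gamma)\bar y_v$, so that $c\cdot x\le(1-2\gamma)B_t$. Using the cost order, define

$$\mu_v=\sum_{v'\le v}c_{v'}x_{v'},\qquad C_v=\max\Big\{\frac{\mu_v}{1-2\gamma},\ \frac{c_v}\delta\Big\}.$$

Draw permanent numbers $\omega_v$ and $\zeta$ as before, and let $S=\{v:\omega_v<x_v\}$. Accept $v\in S$ if $c(S_{\le v})\le\zeta C_v$. We have $C_v\le B_t$ on the support of $x$, so the inequality for the last accepted element shows feasibility.

For $u\le v$, let $E_{u,v}$ be the event $c(S_{\le v}\setminus\{u,v\})\ge(1-\gamma)C_v-2c_v$. It is independent of $\omega_u$, $\omega_v$ and $\zeta$. The left side has mean at most $(1-2\gamma)C_v$ and variance at most $c_vC_v$, and $2c_v\le\gamma C_v/2$. Hence

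$$\Pr[E_{u,v}]\le\frac{4c_v}{\gamma^2C_v}\le\gamma .$$

Rejection of $v$ implies $E_{u,v}$. Apply Lemma 4 once for the scaling by $1-3\gamma$ and once for the rejections. If the last test satisfies the second property of Lemma 3, the expected value is at least

$$\rho\,(1-4\gamma/\alpha)\Big(a+\sum_vg_v\bar y_v-\gamma\Big).$$

To bound the changes, raise one coordinate $x_u$ by $\Delta$, in two stages. All quantities below refer to the old vector. First raise the bounds $C_v$ for $v\ge u$, each by at most $2c_u\Delta$. A sampled $v$ changes status only if $E_{u,v}$ holds and $\zeta$ lies in an interval of length at most $2c_u\Delta/C_v$. Second, $u$ enters the sample with probability $\Delta$. If it does, a sampled $v>u$ changes status only if $E_{u,v}$ holds and $\zeta$ lies in an interval of length at most $c_u/C_v$.

Since $C_v\ge\max\{\mu_v,c_u/\delta\}$ for $v\ge u$, the expected number of changes is at most

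$$\Delta+\frac{12c_u\Delta}{\gamma^3}\sum_{v\ge u}\frac{c_vx_v}{C_v^2}\le\Delta+\frac{12c_u\Delta}{\gamma^3}\int_0^\infty\frac{ds}{\max\{s,c_u/\delta\}^2}=\Delta+\frac{24\delta}{\gamma^3}\Delta=4\Delta .$$

Decreases are symmetric. By the triangle inequality, the expected number of changes is at most four times the movement of $y$.

Both roundings therefore have the claimed competitive factor. Combining their values with the stopping condition, and allowing for failed tests, gives

$$\mathbb Ef_t(X_t)\ge(1-\gamma)(1-4\gamma/\alpha)(1-5\gamma)\frac{\alpha\rho}{\alpha+\rho}\ge(1-\varepsilon)\frac{\alpha\rho}{\alpha+\rho}.\qquad∎$$

## 4 Conclusions

With fixed linear costs and given targets, a changing budget can be followed at essentially the best static ratio for monotone submodular objectives, in expectation. The expected spending is only a logarithmic factor above the best possible with hindsight, and this factor is necessary when objectives may change. Pareto optimal solutions alone do not suffice, because a dominated solution may be the one that is cheap to adapt.

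Three questions remain open. The first is the optimal ratio when changes are counted, which for submodular objectives lies between $(e-1)/(2e-1)$ and $1-1/e$. The second is whether the exponent of the running time can be made independent of $\varepsilon$; the present tree is too large for practical use. The third is whether a similar guarantee holds for the general monotone costs of [16].
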